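# Accelerated consensus in directed networks: a sharp memory–speed trade-off under a sector condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** On undirected networks with spectral gap $\delta$, one step of memory cuts the convergence time of DeGroot averaging from order $1/\delta$ to $1/\sqrt\delta$, and in the worst case further memory is useless. We study the corresponding problem for directed networks. All agents apply the same linear rule, with constant coefficients, to their current and $M$ past states and local averages. The network has symmetrized gap at least $\delta$ and satisfies a sector condition with parameter $\ell>2$, as it does when its stationary flow splits into cycles of length at most $\ell$. For every $M$ and $\delta$ we determine the optimal worst-case convergence time, up to a factor depending only on $\ell$. For small $\delta$, this time first falls geometrically in $M$, with ratio $(1-\sin\frac\pi\ell)/(1+\sin\frac\pi\ell)$. It levels off at order $\delta^{-\ell/(\ell+2)}$, and reaching this order takes memory of order $\log\frac1\delta\log\log\frac1\delta$. Rules that remember only states, or use only local averages, need memory polynomial in $1/\delta$ for the same speed.

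## I. Introduction

Distributed averaging lets a group of agents agree through local communication. In the DeGroot model [1], each agent repeatedly adopts a weighted average of its neighbors' states, which is slow when the spectral gap is small. The accelerated averaging model [2] speeds this up by letting each agent reuse its previous state.

Our point of departure is the Memory of Local Averages (MLA) model of Bhaskar, Rangarajan, Shree, Campbell and Parise [3], in which an agent remembers its previous local average instead. Their analysis covers symmetric weights, and they leave asymmetric weights as future work. The underlying questions are how much speed memory can buy when links are directed, and which kind of memory buys it.

We answer both for linear rules with constant coefficients shared by all agents. Networks are classified by the gap $\delta$ of their symmetric part and by a sector parameter $\ell>2$, which acts as a cycle length. Every strongly connected network lies in such a class. Define $\kappa(h)>0$ by

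$$\sum_{j\in\mathbb Z}\arctan\frac{\sinh(\kappa(h)/2)}{\cosh(jh)}=\frac\pi\ell .\tag{1}$$

Our main result (Theorems 3 and 7) is that the best worst-case convergence time with memory $M$ equals

$$\tau=e^{Mh},\qquad\text{where}\quad h+\kappa(h)=\frac1M\log\frac1\delta ,\tag{2}$$

up to a factor depending only on $\ell$. The upper bound comes from an explicit rule and does not depend on the number of agents. The lower bound holds on a single network, even for rules tuned to that network.

Put $K=(1+\sin\frac\pi\ell)/(1-\sin\frac\pi\ell)$ and $\Lambda=\frac{\ell}{\ell+2}\log\frac1\delta$. For fixed $\ell$ and small $\delta$, there are three consequences.

1. With fixed memory $M$, the optimal time is of order $K^{-M}/\delta$. Thus no fixed memory improves the exponent of the DeGroot model.
2. With unlimited memory, it is of order $\delta^{-\ell/(\ell+2)}$. This order is reached exactly when $M\ge\pi^{-2}\Lambda(\log\Lambda-O(1))$.
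3. If the rule remembers only states, or uses only local averages, the worst-case time is at least of order $M^{-2/\ell}/\delta$. The exponential gain needs the two kinds of memory together.

For undirected networks the picture is different. When only the extreme eigenvalues are known, one past state is optimal [4], [5], and past information from neighbors adds nothing [6].

For nonsymmetric matrices, [7] and [8] identify regions of the complex plane on which particular momentum schemes accelerate. The classical theory of multistep iterations [9], [10] expresses the limiting rate for a spectral region through a conformal map. The exponent $\ell/(\ell+2)$ is what that theory predicts at a corner (see also [11]). To our knowledge, the optimal time for a prescribed memory has not been determined in this setting.

Our rule adapts Oustaloup's filter with geometrically spaced poles and zeros [12], and it resembles aggregated momentum [13]. The main new step is Lemma 4, which shows that this spacing is extremal among rational filters with bounded phase. Its proof combines an integral estimate of Newman [14] with an explicit dual certificate.

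## II. The Model

### A. Model formulation

Let $A=[a_{ij}]$ be the weighted adjacency matrix of $n\ge2$ agents.

**Assumption 1.** $A$ is non-negative, row-stochastic and irreducible.

The states are $\mathbf x(k)\in\mathbb R^n$, and the local averages are $\mathbf z(k)=A\mathbf x(k)$. A *rule with memory $M$* is an iteration with real coefficients,

$$\mathbf x(k+1)=\sum_{m=0}^M\big[\beta_m\mathbf x(k-m)+\gamma_m\mathbf z(k-m)\big],\qquad \sum_{m=0}^M(\beta_m+\gamma_m)=1.\tag{3}$$

The DeGroot model uses only $\gamma_0$. Accelerated averaging uses $\gamma_0$ and $\beta_1$, and MLA uses $\gamma_0$ and $\gamma_1$.

Let $\mathbf w>0$ satisfy $\mathbf w^TA=\mathbf w^T$ and $\mathbf w^T\mathbf 1=1$. We use the inner product $\langle\mathbf u,\mathbf v\rangle=\sum_iw_iu_i\bar v_i$. By Jensen's inequality, $A$ is a contraction in the associated norm. The subspace $\mathcal V=\{\mathbf v\in\mathbb C^n:\mathbf w^T\mathbf v=0\}$ is invariant under $L=I-A$.

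Fix real numbers $\ell>2$ and $\delta\in(0,1)$, and put $\psi=\pi/\ell$ and $\theta=\pi/2-\psi$. Throughout, $c$ and $C$ denote positive constants that depend only on $\ell$. The symbol $\asymp$ means equality up to such constants.

**Assumption 2.** For every unit vector $\mathbf v\in\mathcal V$, the number $\langle L\mathbf v,\mathbf v\rangle$ lies in
$$W=\{\mu:\ \operatorname{Re}\mu\ge\delta,\ |\arg\mu|\le\theta,\ |\mu|\le2\}.$$

Let $\mathcal N(\ell,\delta)$ be the class of networks, of any size, that satisfy both assumptions. The bound $|\mu|\le 2$ is automatic. The bound on $\operatorname{Re}\mu$ says that the symmetrization $(A+A^*)/2$ has spectral gap at least $\delta$. The bound on $\arg\mu$ is the sector condition, whose link with short cycles is known (compare [15], [16]).

**Lemma 1.** *Under Assumption 1, suppose that the flow $[w_ia_{ij}]$ is a non-negative combination of directed cycles of length at most $\ell$. Then the sector condition holds.*

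*Proof.* We have $\langle L\mathbf v,\mathbf v\rangle=\sum_{i,j}w_ia_{ij}(v_i-v_j)\bar v_i$. By the discrete Fourier transform, a cycle of length $m$ contributes a non-negative combination of the numbers $1-e^{2\pi ij/m}$. Those that are nonzero have argument at most $\pi/2-\pi/m$ in modulus. ∎

*Remark:* The flow is a circulation, so it always splits into cycles of length at most $n$. Much shorter cycles may suffice, and periodicity is allowed. For example, the Manhattan grid of alternating one-way streets on an even torus, with equal weights, has $\ell=4$ whatever its size.

### B. Augmented system

Stacking $\mathbf x(k),\dots,\mathbf x(k-M)$ turns (3) into a first-order iteration with a block companion matrix $\hat A$. Put

$$p(\zeta)=\zeta^{M+1}-\sum_{m=0}^M\beta_m\zeta^{M-m},\qquad q(\zeta)=\sum_{m=0}^M\gamma_m\zeta^{M-m},$$

so that $p(1)=q(1)$. Since $\det(\zeta I-\hat A)=\det(p(\zeta)I-q(\zeta)A)$, the eigenvalues of $\hat A$ are the roots of $p-\lambda q$ for $\lambda\in\operatorname{spec}(A)$.

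Let $\rho_{\rm ess}(\hat A)$ be their largest modulus after one copy of $1$ is removed. The *convergence time* is $T=1/(1-\rho_{\rm ess}(\hat A))$, with $T=\infty$ if $\rho_{\rm ess}(\hat A)\ge1$.

### C. The trade-off function

**Lemma 2.** *For each $h>0$, Eq. (1) has a unique solution $\kappa=\kappa(h)>0$, which is continuous and increasing in $h$. The $h$-periodic function*

$$\varphi_h(u)=\sum_{j\in\mathbb Z}\arctan\frac{\sinh(\kappa/2)}{\cosh(u-jh)}$$

*is positive and nonconstant, has maximum $\psi$, and satisfies $\int_0^h\varphi_h=\pi\kappa/2$. Moreover,*

$$c\min\{h,1\}\le\kappa(h)<\min\{2h/\ell,\ \log K\}.\tag{4}$$

*Proof.* The left side of (1) is continuous, decreases in $h$, and increases in $\kappa$ from $0$ to $\infty$. This gives the first claim. Next,

$$\varphi_h(u)=\int_{u-\kappa/2}^{u+\kappa/2}D(v)\,dv,\qquad D(v)=\frac12\sum_{j\in\mathbb Z}\operatorname{sech}(v-jh).\tag{5}$$

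The function $D$ is a rescaled Jacobi function $\operatorname{dn}$. It is even, $h$-periodic and strictly decreasing on $[0,h/2]$, and its integral over a period is $\pi/2$.

Since $\varphi_h(0)=\psi<\pi/2$, we get $\kappa<h$. Hence $\varphi_h$ is strictly decreasing on $[0,h/2]$, and its mean $\pi\kappa/(2h)$ is less than $\psi$. The term $j=0$ of (1) gives $\sinh(\kappa/2)<\tan\psi$, that is, $\kappa<\log K$. Finally, $\psi\le\kappa D(0)\le\kappa(1+\pi/h)/2$. ∎

It follows that (2) defines $h>0$ and $\tau>1$ uniquely for every $M\ge1$, and that $\tau e^{M\kappa(h)}=1/\delta$.

## III. Convergence Guarantees and Consensus Value

Take $h$ and $\tau$ from (2), and let $\kappa=\kappa(h)$. Let $\sigma>0$ be a small constant, chosen below in terms of $\ell$ alone. Put

$$\alpha_j=\sigma e^{-jh}\ \ (j\in\mathbb Z),\qquad \varepsilon=\alpha_M=\sigma/\tau,\qquad \eta=\sigma/4,$$

and define $H$ and the numbers $\chi_j$ by

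$$H(s)=\prod_{j=1}^{M-1}\frac{s+\alpha_j}{s+e^\kappa\alpha_j},\qquad \frac1{H(s)}=1+\sum_{j=1}^{M-1}\frac{\chi_j}{s+\alpha_j}.$$

Each agent keeps $M-1$ discounted sums of the difference between its local average and its state. Starting from $\mathbf y_j(0)=0$, the update is

$$\begin{aligned}\mathbf y_j(k+1)&=(1-\alpha_j)\mathbf y_j(k)+\mathbf z(k)-\mathbf x(k),\\ \mathbf x(k+1)&=\mathbf x(k)+\eta\Big(\mathbf z(k)-\mathbf x(k)+\sum_{j=1}^{M-1}\chi_j\mathbf y_j(k)\Big).\end{aligned}\tag{6}$$

Eliminating the $\mathbf y_j$ gives a rule (3) in which all remembered values are initially $\mathbf x(0)$. With $s=\zeta-1$ and $\mu=1-\lambda$, it has

$$p-\lambda q=\zeta\Big[s\prod_{j=1}^{M-1}(s+\alpha_j)+\eta\mu\prod_{j=1}^{M-1}(s+e^\kappa\alpha_j)\Big].\tag{7}$$

**Theorem 3.** *There is $\sigma=\sigma(\ell)$ such that, for all $M\ge1$ and all $A\in\mathcal N(\ell,\delta)$, rule (6) has $T\le C\tau$. It converges to the consensus value $\bar x=\mathbf w^T\mathbf x(0)$, and*

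$$\|\mathbf x(k)-\bar x\mathbf 1\|\le Ce^{-ck/\tau}\|\mathbf x(0)-\bar x\mathbf 1\|\qquad\text{for all }k\ge\tau.$$

*Proof.* Let $F(s)=sH(s)$ and fix $\mu\in W$. The roots of the bracket in (7) are the solutions of $F(s)=-\eta\mu$. Since $\kappa<h$, the intervals $E_j=[\alpha_j,e^\kappa\alpha_j]$ are disjoint. With $E=E_1\cup\dots\cup E_{M-1}\subset[\varepsilon,\sigma]$, we have

$$\log H(s)=-\int_E\frac{dt}{s+t}.\tag{8}$$

The constants in Parts 1–3 do not depend on $\sigma$.

*Part 1: Moduli of the roots.* Put $r_0=\varepsilon/(16K)$ and $r_1=2\sigma$. Eq. (8) gives $|\log H(s)|\le\log2$ for $|s|\ge r_1$, and $|\log(H(s)/H(0))|\le\log2$ for $|s|\le\varepsilon/2$. Also $H(0)=e^{-(M-1)\kappa}\le K\tau\delta$. Therefore

$$|F(s)|\le\tfrac12\eta|\mu|\ \text{ for }|s|\le r_0,\qquad |F(s)|\ge2\eta|\mu|\ \text{ for }|s|\ge r_1.\tag{9}$$

In particular, every root satisfies $r_0<|s|<r_1$.

*Part 2: A phase margin.* For $\omega>0$,

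$$\arg F(i\omega)=\frac\pi2+\int_E\frac{\omega\,dt}{\omega^2+t^2}.$$

By (5), the same integral over all the intervals $E_j$, $j\in\mathbb Z$, is a value of $\varphi_h$. It is thus at most $\psi$, and so $\arg F(i\omega)\le\pi-\theta$.

The omitted intervals provide a margin. Those with $j\ge M$ lie in $(0,K\varepsilon]$, and by (4) their total length is $\varepsilon(e^\kappa-1)/(1-e^{-h})\ge c\varepsilon$. Those with $j\le0$ lie in $[\sigma,\infty)$, and the integral of $t^{-2}$ over them is $\sigma^{-1}(1-e^{-\kappa})/(1-e^{-h})\ge c/\sigma$. Hence

$$\arg F(i\omega)\le\pi-\theta-c\Big(\frac\varepsilon\omega+\frac\omega\sigma\Big)\qquad(r_0\le\omega\le r_1).\tag{10}$$

*Part 3: Location of the roots.* Put

$$g(s)=\frac{sF'(s)}{F(s)}=1+\int_E\frac{s\,dt}{(s+t)^2}.$$

For $|\arg s|\le3\pi/4$ we have $|s+t|\ge c(|s|+t)$, so $|g|\le C$ and $|sg'|\le C$. For $\operatorname{Re}s\ge0$ the integrand $1/(s+2t+t^2/s)$ has positive real part, so $\operatorname{Re}g\ge1$.

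The derivative of $\arg F$ with respect to $\arg s$ is $\operatorname{Re}g$. We can therefore choose $\vartheta\in(0,\pi/4]$, depending only on $\ell$, such that

$$\operatorname{Re}g\ge\tfrac12,\quad|\arg F|\le\pi-\tfrac\theta2\qquad\text{on }\ \Sigma=\{s\ne0:|\arg s|\le\tfrac\pi2+\vartheta\}.\tag{11}$$

A root has $|\arg F(s)|\ge\pi-\theta$. If it lies in $\Sigma$, then (10) and $\frac12\le\operatorname{Re}g\le C$ give

$$|\arg s|-\frac\pi2\ge c\Big(\frac\varepsilon{|s|}+\frac{|s|}\sigma\Big).$$

This also holds for roots outside $\Sigma$, because the bracket is at most $16K+2$. Thus every root satisfies $\operatorname{Re}s\le-c_1(\varepsilon+|s|^2/\sigma)$ for some $c_1=c_1(\ell)>0$.

Choose $\sigma=\min\{c_1,\frac12\sin(\vartheta/2)\}$. Then every root has $|1+s|^2\le1-2c_1\varepsilon$. All nonzero eigenvalues of $L$ lie in $W$. For the simple eigenvalue $\mu=0$, the roots of (7) are $\zeta=0$, $\zeta=1$ and $\zeta=1-\alpha_j\in[0,1-\varepsilon]$. Hence $T\le C\tau$.

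*Part 4: The transient.* By (6), $\mathbf x(k)=\Pi_k(L)\mathbf x(0)$, where $\Pi_k$ is a polynomial with $\Pi_k(0)=1$. Taking $z$-transforms shows that $\Pi_k(\mu)$ is the sum of the residues of

$$\frac{(1+s)^k}{s}\cdot\frac{F(s)}{F(s)+\eta\mu}.\tag{12}$$

In the coordinate $\log s$, the set $\Sigma$ is convex. So (11) gives

$$|\log F(s)-\log F(s')|\ge\tfrac12|\log s-\log s'|\qquad(s,s'\in\Sigma).$$

Together with $|\arg F|<\pi$, this shows that $\Sigma$ contains at most one root. Such a root is simple, and its residue $(1+s)^k/g(s)$ has modulus at most $2e^{-c_1\varepsilon k}$.

Let $c_2=\min\{\theta,\vartheta\}/20$ and $Z=\{s\in\Sigma:|1+\eta\mu/F(s)|\le c_2\}$. At two points of $Z$, the values of $\log F$ differ by at most $4c_2$. A nonzero multiple of $2\pi i$ is excluded here by (11). The arguments of the two points therefore differ by at most $8c_2<\vartheta/2$. Hence $Z$ misses both rays $|\arg s|=\vartheta'$ for some $\vartheta'\in\{\pi/2+\vartheta/2,\ \pi/2+\vartheta\}$.

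Let $\Gamma$ be the boundary of $\{r_0\le|s|\le r_1,\ |\arg s|\ge\vartheta'\}$. It encloses every root outside $\Sigma$. On $\Gamma$, the second factor of (12) is bounded by $C$, by (9) and the choice of $\vartheta'$. Also $|1+s|^2\le1-|s|\sin(\vartheta/2)$ on $\Gamma$, by the choice of $\sigma$. Consequently, for $k\ge\tau$,

$$|\Pi_k(\mu)|\le Ce^{-ck/\tau}+C\int_{r_0}^\infty e^{-ck\rho}\,\frac{d\rho}\rho\le Ce^{-ck/\tau}.$$

The Crouzeix–Palencia theorem [17] states that the norm of a polynomial in a matrix is at most $1+\sqrt2$ times the maximum modulus of the polynomial on the numerical range. Applying it to the restriction of $L$ to $\mathcal V$ completes the proof. ∎

## IV. A Speed Limit for Consensus with Memory

We show that a fast rule yields a rational function whose phase is bounded but whose gain grows quickly. The next lemma limits that growth.

### A. An extremal property of geometric spacing

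**Lemma 4.** *For every $h>0$ there are $a,b\ge0$ with $ah+b=\kappa(h)$ and the following property. Let $f=P/Q$, where $P$ and $Q$ are real polynomials of degree at most $N$ with no roots in $\operatorname{Re}s\ge0$. Suppose that $|\arg f|\le\pi/2+\psi$ there, and put*
$$\phi(\omega)=\max\{\arg f(i\omega)-\pi/2,\ 0\}.$$
*Then, for $0<\omega_1<\omega_2$,*

$$\frac2\pi\int_{\omega_1}^{\omega_2}\phi(\omega)\,\frac{d\omega}\omega\le a\log\frac{\omega_2}{\omega_1}+bN.$$

*Proof.* Write $G(t,y)=\log|(t+y)/(t-y)|$, which is non-negative for $t>0$ and $y\ge0$. We use the identity

$$\int_0^\infty G(t,\omega)\,\frac{d\omega}\omega=\int_{\mathbb R}\log\Big|\coth\frac u2\Big|\,du=\frac{\pi^2}2 .\tag{13}$$

*Part 1: A constraint at every level.* We claim that for all $t>0$,

$$\int_0^\infty G(t,\tan\phi(\omega))\,\frac{d\omega}\omega\le\pi^2N.\tag{14}$$

Write $P(i\omega)Q(-i\omega)=B_0(\omega)+iB_1(\omega)$, with real polynomials $B_0$ even and $B_1$ odd. The polynomial $B=B_0+tB_1$ has degree at most $2N$, and its roots $\xi_j$ are nonzero. Where $\phi>0$ we have $\tan\phi=-B_0/B_1$, so

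$$G(t,\tan\phi(\omega))=\log\left|\frac{B(-\omega)}{B(\omega)}\right|\le\sum_jG(|\xi_j|,\omega).$$

Where $\phi=0$, the left side vanishes and is again at most the sum. Now (13) gives (14).

*Part 2: Equality for geometric spacing.* Let $Y=\tan\varphi_h$. By Lemma 2, its range on $\mathbb R$ is an interval $[t_0,t_1]$ with $0<t_0<t_1=\tan\psi$. We claim that

$$\int_0^hG(t,Y(u))\,du=\pi^2\qquad(t_0<t<t_1).\tag{15}$$

The product

$$e^{2i\varphi_h(u)}=\prod_{j\in\mathbb Z}\frac{\cosh(u-jh)+i\sinh(\kappa/2)}{\cosh(u-jh)-i\sinh(\kappa/2)}$$

is meromorphic in $u$, with periods $h$ and $2\pi i$ and two poles per period cell. It is replaced by its reciprocal under $u\mapsto u+\pi i$. Thus $Y$ is an elliptic function of order two with $Y(u+\pi i)=-Y(u)$. Being real on $\mathbb R$, it is purely imaginary or infinite on the lines $\operatorname{Im}u=\pm\pi/2$.

The value $t$ is taken at two distinct real points $u_1,u_2$ per period, and hence nowhere else. The value $-t$ is then taken only at the translates of these points by $\pi i$. It follows that

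$$\log\left|\frac{t+Y(u)}{t-Y(u)}\right|-\sum_{m=1}^2\sum_{j\in\mathbb Z}\log\left|\coth\frac{u-u_m-jh}2\right|$$

is harmonic and $h$-periodic in the strip $|\operatorname{Im}u|<\pi/2$, and vanishes on its boundary. It is therefore zero. Integrating over $[0,h]$ and using (13) proves (15).

*Part 3: A dual certificate.* On $\mathbb C\setminus[t_0^2,t_1^2]$, define

$$R(v)=\sqrt{\frac{v-t_0^2}{v-t_1^2}},\quad R(\infty)=1,\qquad S(v)=\frac{1-R(v)/R(-1)}{1+v}.$$

The function $S$ is holomorphic off the cut, including at $v=-1$, and vanishes at infinity. On the upper side of the cut, $R=-i|R|$. Cauchy's formula therefore gives

$$S(v)=\int_{t_0}^{t_1}\frac{2t\,\nu(t)}{t^2-v}\,dt,\qquad \nu(t)=\frac{|R(t^2)|}{\pi R(-1)(1+t^2)}>0.$$

Put $U(y)=\int_{t_0}^{t_1}G(t,y)\nu(t)\,dt$. This function is continuous, $U(0)=0$, and $U'(y)=\operatorname{Re}S(y^2)$ for $y\ne t_0,t_1$.

On $(t_0,t_1)$ this derivative equals $1/(1+y^2)$. On $(0,t_0)$ it is smaller than $1/(1+y^2)$, because $R(y^2)>0$. So $\arctan y-U(y)$ increases from $0$ on $[0,t_0]$, and equals a constant $a_0\ge0$ on $[t_0,t_1]$. That is,

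$$\arctan y\le a_0+U(y)\ \text{ on }[0,t_1],\quad\text{with equality on }[t_0,t_1].\tag{16}$$

Set $a=2a_0/\pi$ and $b=2\pi\int_{t_0}^{t_1}\nu$. Substituting $y=\tan\phi(\omega)$ in (16), integrating, and using (14) gives the stated inequality. Substituting $y=Y(u)$ and using (15) gives $\kappa(h)=\frac2\pi\int_0^h\varphi_h=ah+b$. ∎

### B. Hard networks

Let $m=\lceil\ell\rceil$ and $d=\min\{\frac12,\ 1-\cos(2\pi/m)\}$. Define the triangles

$$\Delta=\{0\}\cup\{\mu:|\arg\mu|\le\theta,\ \operatorname{Re}\mu\le d\},\qquad \mathcal K=\{(1-\delta)(1-\mu):\mu\in\Delta\}.$$

For $r\in(0,1)$, call a rule *$r$-stable* if all roots of $p-\lambda q$ lie in $|\zeta|<r$ for every $\lambda\in\mathcal K$.

**Lemma 5.** *Let $\mathcal R$ be a closed set of rules with memory $M$. Suppose that, for every $r\in(0,1)$, the existence of an $r$-stable rule in $\mathcal R$ implies $1/(1-r)\ge T_0$. Then there is a doubly stochastic $A\in\mathcal N(\ell,\delta)$ on which every rule in $\mathcal R$ has $T\ge T_0/2$. If $\ell$ is an integer, its flow splits into cycles of length at most $\ell$.*

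*Proof.* For $\mu\in\Delta$, the point $1-\mu$ is a convex combination of $1$ and $e^{\pm2\pi i/m}$, with weights $b_0$ and $b_\pm$. Let $\mathsf S$ be the cyclic shift on $m$ nodes, and put $B_\mu=b_0I+b_+\mathsf S+b_-\mathsf S^T$. The matrix $I-B_\mu$ is normal, with eigenvalues

$$(b_++b_-)(1-\cos t)-i(b_+-b_-)\sin t,\qquad t=2\pi j/m.$$

Their arguments are largest in modulus at $j=\pm1$, where the eigenvalues are $\mu$ and $\bar\mu$. So $B_\mu$ satisfies the sector condition.

For a finite set $\Delta'\subset\Delta$, put

$$A=(1-\delta)\bigoplus_{\mu\in\Delta'}B_\mu+\frac\delta n\mathbf 1\mathbf 1^T.$$

On $\mathcal V$ we have $L=\delta I+(1-\delta)(I-\bigoplus B_\mu)$, so $A\in\mathcal N(\ell,\delta)$. Its spectrum contains $(1-\delta)(1-\mu)$ for each $\mu\in\Delta'$. Its flow splits into cycles of lengths $1$, $2$ and $m$.

Take an increasing sequence of such sets, each with at least two points, whose union is dense in $\Delta$. Suppose that each resulting network admits a rule in $\mathcal R$ with $T<T_0/2$. Then $T_0>2$. For two fixed values of $\lambda$, the monic polynomials $p-\lambda q$ have all their roots in the unit disk, so the coefficients of these rules are bounded.

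A subsequence converges to a rule in $\mathcal R$. By continuity of roots, the roots of the limit satisfy $|\zeta|\le1-2/T_0$ for all $\lambda\in\mathcal K$. The limit is then $r$-stable with $r=1-3/(2T_0)$, a contradiction. ∎

### C. The lower bound

Put $N=M+1$, $\lambda_0=1-\delta$ and $\lambda_1=(1-\delta)(1-d)$. Given an $r$-stable rule, substitute $\zeta=r(1+s)/(1-s)$ and define

$$P(s)=(1-s)^N(p-\lambda_0q)(\zeta),\qquad Q(s)=(1-s)^N(p-\lambda_1q)(\zeta),\qquad f=P/Q.\tag{17}$$

**Lemma 6.** *The polynomials $P$ and $Q$ have degree $N$, and all their roots lie in $\operatorname{Re}s<0$. Moreover, $|\arg f|<\pi/2+\psi$ on $\operatorname{Re}s\ge0$, and*

$$f(1)=1,\qquad 0<f(s_0)\le\delta/d,\qquad\text{where }s_0=\frac{1-r}{1+r}.$$

*Proof.* The half-plane $\operatorname{Re}s\ge0$, together with $\infty$, corresponds to $|\zeta|\ge r$. Since $\lambda_0,\lambda_1\in\mathcal K$, the first claim follows.

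The point $s=1$ corresponds to $\zeta=\infty$, so $f(1)=1$. The point $s_0$ corresponds to $\zeta=1$, where $p(1)=q(1)\ne0$ by $r$-stability. Hence $f(s_0)=\delta/(1-\lambda_1)\le\delta/d$.

Suppose that $f(s)=-\xi$ with $\operatorname{Re}s\ge0$ and $|\arg\xi|\le\theta$. Then the corresponding $\zeta$ is a root of $p-\lambda q$ for

$$\lambda=\frac{\lambda_0+\xi\lambda_1}{1+\xi}=(1-\delta)\Big(1-\frac{d\xi}{1+\xi}\Big)\in\mathcal K.$$

This contradicts $r$-stability. ∎

**Theorem 7.** *For all $\ell>2$, $\delta\in(0,1)$ and $M\ge1$, there is a doubly stochastic $A\in\mathcal N(\ell,\delta)$ on which every rule with memory $M$ has $T\ge c\tau$. If $\ell$ is an integer, the flow of $A$ splits into cycles of length at most $\ell$.*

*Proof.* Consider an $r$-stable rule, and put $X=\log(1/s_0)$. The function $\log f$ is holomorphic on the closed right half-plane, including $\infty$, and real on the positive axis. Bode's gain–phase relation [18], a form of the Poisson formula, gives

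$$\log\frac{f(1)}{f(s_0)}=\frac2\pi\int_0^\infty\arg f(i\omega)\,\Omega(\omega)\,\frac{d\omega}\omega,\qquad \Omega(\omega)=\frac1{1+\omega^2}-\frac{s_0^2}{s_0^2+\omega^2}.$$

Here $0\le\Omega\le1$ and $\int_0^\infty\Omega\,d\omega/\omega=X$. The part of this last integral outside $[s_0,1]$ is at most $1$.

Use $\arg f\le\pi/2+\phi$ and $\phi\le\psi$, and apply Lemma 4 with $h$ from (2). We obtain

$$\log\frac d\delta\le X+1+\frac2\pi\int_{s_0}^1\phi\,\frac{d\omega}\omega\le(1+a)X+b(M+1)+1.$$

On the other hand, (2) gives

$$\log\frac1\delta=M(h+ah+b)=(1+a)\log\tau+bM.$$

Since $a\ge0$ and $b\le\kappa(h)<\log K$, subtraction yields $\log\tau-X\le\log(eK/d)$. Hence

$$\frac1{1-r}\ge\frac1{2s_0}\ge\frac{d}{2eK}\,\tau.$$

Lemma 5, applied to the set of all rules with memory $M$, completes the proof. ∎

## V. Comparison with Earlier Models

### A. Comparison with the DeGroot model

Let $T_M^*$ be the infimum, over rules with memory $M$, of the supremum of $T$ over $\mathcal N(\ell,\delta)$. Theorems 3 and 7 show that $T_M^*\asymp\tau$.

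**Corollary 8.** *Fix $\ell>2$, and let $\Lambda=\frac\ell{\ell+2}\log\frac1\delta$.*

*(i) For all $M\ge1$, $T_M^*\ge cK^{-M}/\delta$. If $M^{2M}\le1/\delta$, then $T_M^*\asymp K^{-M}/\delta$.*

*(ii) For all $M\ge1$, $T_M^*\ge c\,\delta^{-\ell/(\ell+2)}$. As $\delta\to0$, we have $T_M^*=O(\delta^{-\ell/(\ell+2)})$ if and only if $M\ge\pi^{-2}\Lambda(\log\Lambda-O(1))$.*

*Proof.* Both lower bounds follow from (4) and $\tau e^{M\kappa}=1/\delta$.

(i) For $h\ge1$, the terms with $j\ne0$ in (1) sum to at most $Ce^{-h}$. Hence $\log K-\kappa(h)\le Ce^{-h}$, and this is also true for $h<1$. Since $\kappa<h$, we have $\tau\ge\delta^{-1/2}\ge M^M$, so $e^{-h}\le1/M$. Therefore $M\kappa\ge M\log K-C$.

(ii) Put $\epsilon(h)=2/\ell-\kappa(h)/h$, which is positive by (4). Poisson summation in (5) gives

$$\epsilon(h)=\frac2\pi\sum_{j\ge1}\frac{\sin(\pi j\kappa/h)}{j\cosh(\pi^2j/h)}.$$

As $h\to0$, this shows first that $\kappa/h\to2/\ell$, and then that $\epsilon(h)\sim\frac4\pi\sin(2\pi/\ell)\,e^{-\pi^2/h}$. Also $\epsilon(h)\to2/\ell$ as $h\to\infty$. By continuity, $\epsilon(h)\asymp e^{-\pi^2/h}$ on $(0,\infty)$.

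With $X=\log\tau$, Eq. (2) reads $(1+2/\ell)(X-\Lambda)=X\epsilon(X/M)$. If $X-\Lambda=O(1)$, then $Xe^{-\pi^2M/X}=O(1)$, which gives the stated bound on $M$.

Conversely, that bound gives $\Lambda\epsilon(\Lambda/M)=O(1)$. The function $x\mapsto x+M\kappa(x/M)$ then equals $\log(1/\delta)-O(1)$ at $x=\Lambda$. It equals $\log(1/\delta)$ at $x=X$ and has slope at least one, so $X=\Lambda+O(1)$. ∎

For $\ell=3$, the gain per step of memory is $K=7+4\sqrt3$, and the limiting time is $\delta^{-3/5}$. For $\ell=4$, they are $3+2\sqrt2$ and $\delta^{-2/3}$. In between the two regimes, memory proportional to $\log(1/\delta)$ gives the exponent $h/(h+\kappa(h))$, by (2).

### B. Comparison with the accelerated averaging and MLA models

Both models have $M=1$, so their worst-case time on $\mathcal N(\ell,\delta)$ is at least $c/\delta$. We now allow each of them an arbitrarily long memory of its own kind.

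**Theorem 9.** *For all $\ell>2$, $\delta\in(0,1)$ and $M\ge1$, there is $A\in\mathcal N(\ell,\delta)$ on which*

$$T\ge c\,M^{-2/\ell}/\delta$$

*for every rule with memory $M$ such that either (a) $\gamma_1=\dots=\gamma_M=0$, or (b) $\beta_0=\dots=\beta_M=0$.*

*Proof.* These rules form a closed set. By Lemmas 5 and 6, it suffices to prove, for an $r$-stable rule of either type, that

$$f(s_0)\ge c\,s_0N^{-2/\ell}.\tag{18}$$

The function $f^{\ell/(\ell+2)}$ maps the right half-plane into itself and is positive on the positive axis. The Schwarz–Pick lemma gives $|xf'(x)/f(x)|\le1+2/\ell$ for $x>0$. In particular,

$$f(x)\ge x^{1+2/\ell}\qquad(0<x\le1).\tag{19}$$

Put $f_*=1$ in case (a) and $f_*=1/(1-d)\le2$ in case (b). By (17), the polynomial $P_*=f_*Q-P$ is a nonzero multiple of $(1+s)^M(1-s)$ or of $(1+s)^N$, respectively. Thus $|P_*'/P_*|\le2N$ on $[0,\frac12]$, and

$$\frac{P}{P_*}=\frac{f}{f_*-f}.\tag{20}$$

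Choose $c_3\in(0,\frac12]$ so small that $\Theta=(1+2/\ell)/(1-c_3)+2c_3<2$. If $s_0\ge c_3/N$, then (18) follows from (19). If $f(s_0)\ge c_3$, it is immediate.

Otherwise, let $x_1$ be the largest point of $[s_0,c_3/N]$ at which $f\le c_3$. Either $x_1=c_3/N$ or $f(x_1)=c_3$. In both cases $f(x_1)\ge c\,x_1N^{-2/\ell}$.

Let $\xi_1,\dots,\xi_N$ be the roots of $P$, and put $e_j=\operatorname{Re}\frac{x_1}{x_1-\xi_j}\in(0,1)$. Logarithmic differentiation of (20) gives

$$\sum_je_j=\frac{x_1P'(x_1)}{P(x_1)}\le\frac{1+2/\ell}{1-c_3}+2Nx_1\le\Theta.$$

Moreover,

$$\left|\frac{s_0-\xi_j}{x_1-\xi_j}\right|\ge1-\Big(1-\frac{s_0}{x_1}\Big)e_j.$$

For the largest $e_j$, the right side is at least $s_0/x_1$. All other $e_j$ are at most $\Theta/2<1$, so the product of their factors is at least $\exp(-\Theta/(1-\Theta/2))$. Hence $|P(s_0)|\ge c\,(s_0/x_1)|P(x_1)|$.

Finally, $|P_*(s_0)|\asymp|P_*(x_1)|$, and $f_*-f\in[\frac12,2]$ at both points. So (20) gives $f(s_0)\ge c\,(s_0/x_1)f(x_1)$, which proves (18). ∎

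A rule of either type therefore needs $M\ge c\,\delta^{-\ell/(\ell+2)}$ to match the optimal order. Its memory must be comparable to the convergence time itself.

*Remark:* The trade-off (2) concerns constant coefficients. Time-varying coefficients may reach the limiting order with less storage, but the classical Bernstein–Walsh argument [11] shows that they cannot improve on it. Indeed, $v(\lambda)=\big(\frac{\lambda-\lambda_0}{\lambda-\lambda_1}\big)^{\ell/(\ell+2)}$ maps the complement of a lens in $\mathcal K$ onto the right half-plane. Let $\Pi$ be a polynomial of degree at most $k$ with $\Pi(1)=1$. The maximum principle for $\Pi\cdot\big(\frac{1-v}{1+v}\big)^k$ gives $\max_{\mathcal K}|\Pi|\ge\exp(-Ck\delta^{\ell/(\ell+2)})$ for small $\delta$.

## VI. Conclusion

For directed networks satisfying a sector condition, we determined the optimal worst-case convergence time of common, constant-coefficient linear rules for every memory length, up to a factor depending only on the sector. Discounted sums with geometrically spaced rates attain it. Memory of local averages gives no worst-case benefit on undirected networks. Here, combined with memory of states, it reduces the memory needed for the optimal order from polynomial to nearly logarithmic in $1/\delta$.

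Our constants are not uniform as $\ell\to2$ or $\ell\to\infty$. The hard networks include weak all-to-all links, and we do not bound their size. We leave open the corresponding trade-offs for sparse networks, for agent-dependent coefficients, and for agents that exchange several numbers per round.

## References

[1] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, 1974.

[2] S. Muthukrishnan, B. Ghosh, and M. H. Schultz, "First- and second-order diffusive methods for rapid, coarse, distributed load balancing," *Theory Comput. Syst.*, vol. 31, 1998.

[3] A. Bhaskar, S. Rangarajan, V. Shree, M. Campbell, and F. Parise, "Accelerated consensus in multi-agent networks via memory of local averages," arXiv:2109.12441.

[4] A. Sarlette, "Adding a single state memory optimally accelerates symmetric linear maps," arXiv:1412.0402.

[5] J.-W. Yi, L. Chai, and J. Zhang, "Convergence rate of accelerated average consensus with local node memory: Optimization and analytic solutions," arXiv:2110.09678.

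[6] J. Dai, J.-W. Yi, and L. Chai, "Optimal memory scheme for accelerated consensus over multi-agent networks," arXiv:2112.07108.

[7] M. Akian, S. Gaubert, Z. Qu, and O. Saadi, "Multiply accelerated value iteration for non-symmetric affine fixed point problems and application to Markov decision processes," arXiv:2009.10427.

[8] P. Cowal, N. F. Marshall, and S. Pollock, "Random walks, Faber polynomials and accelerated power methods," arXiv:2510.24608.

[9] W. Niethammer and R. S. Varga, "The analysis of $k$-step iterative methods for linear systems from summability theory," *Numer. Math.*, vol. 41, 1983.

[10] M. H. Gutknecht, "Stationary and almost stationary iterative $(k,l)$-step methods for linear and nonlinear systems of equations," *Numer. Math.*, vol. 56, 1989.

[11] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, "From potential theory to matrix iterations in six steps," *SIAM Rev.*, vol. 40, 1998.

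[12] A. Oustaloup, F. Levron, B. Mathieu, and F. M. Nanot, "Frequency-band complex noninteger differentiator: Characterization and synthesis," *IEEE Trans. Circuits Syst. I*, vol. 47, 2000.

[13] J. Lucas, S. Sun, R. Zemel, and R. Grosse, "Aggregated momentum: Stability through passive damping," in *Proc. ICLR*, 2019.

[14] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, 1964.

[15] R. B. Kellogg and A. B. Stephens, "Complex eigenvalues of a non-negative matrix with a specified graph," *Linear Algebra Appl.*, vol. 20, 1978.

[16] P. Mathieu, "Carne–Varopoulos bounds for centered random walks," *Ann. Probab.*, vol. 34, 2006.

[17] M. Crouzeix and C. Palencia, "The numerical range is a $(1+\sqrt2)$-spectral set," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

[18] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.
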